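# The Limits of Deterministic Incremental–Decremental Maximization Beyond Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

In incremental–decremental maximization, $n$ elements are converted one by one from an old to a new standard. Each standard has a monotone utility function, and the sum of the two utilities should be close to optimal after every step. Disser, Klimm, Lutz, and Strubberg gave a deterministic double-greedy algorithm for utilities of bounded generic submodularity ratio $\gamma$. We determine how far its analysis, its guarantee, and its scope can be improved.

First, we find the exact competitive ratio of this algorithm for all curvatures and generic submodularity ratios. Second, we show that the best deterministic ratio, with unrestricted running time, is $\frac1{2\gamma}+O(1)$. Third, we construct augmentable utilities for which one coin flip gives ratio $2$, while every deterministic order has ratio at least $\sqrt{n/2}$. For $\alpha$-augmentable utilities, this lower bound is tight up to an additive $2\alpha+5$.

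## 1 Introduction

An infrastructure that moves to a new technology has to stay useful while the old and the new technology coexist. Disser, Klimm, Lutz, and Strubberg [6] model this with a set $E$ of $n$ elements and two monotone functions $g,h\colon 2^E\to\mathbb R_{\ge0}$. If $S$ is the set of converted elements and $S^c:=E\setminus S$, the total utility is
$$f(S):=h(S)+g(S^c).$$
A solution is an order $(e_1,\dots,e_n)$ of $E$, with prefixes $S_k:=\{e_1,\dots,e_k\}$. For $\rho\ge1$, it is *$\rho$-competitive* if
$$\rho f(S_k)\ge \mathrm{OPT}_k:=\max_{|S|=k}f(S)\qquad\text{for all }k\in\{0,\dots,n\}.$$
The *deterministic competitive ratio* of a class of functions is the infimum of all $\rho$ such that every pair $g,h$ from the class admits a $\rho$-competitive order. As is usual in this area, the definition does not restrict running time. The case $g\equiv0$ is incremental maximization.

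With randomization, the problem is at most a factor of two harder than incremental maximization. A fair coin chooses between a good incremental order for $h$ and the reverse of one for $g$ [6, Proposition 5]. An infrastructure, however, is converted only once, and a guarantee in expectation allows either of these orders to fail badly at some stage.

For this reason the main results of [6] concern a deterministic *double-greedy* algorithm. If $g$ and $h$ have generic submodularity ratio $\gamma$ and curvature $c$, it is $\frac1\gamma\big(1+\frac{c}{1-e^{-c}}\big)$-competitive, and no deterministic algorithm beats $\frac23+\frac1{3\gamma}$. For $c=1$ and small $\gamma$, these bounds differ by a factor of more than seven.

This leaves three questions. Is the analysis of the algorithm tight? How much better can another algorithm be? And can the coin be dispensed with on every class for which the greedy algorithm solves the incremental problem well?

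### 1.1 Our Results

We answer all three questions. The function classes are defined in Definitions 5 and 13 and in Appendix A. We write
$$\kappa(c,\gamma):=\frac{c}{1-e^{-c\gamma}},\qquad \kappa(0,\gamma):=\frac1\gamma,$$
and note that $\kappa(c,\gamma)\ge1/\gamma$.

| | bounds in [6] | this paper |
|---|---|---|
| double-greedy algorithm | at most $\frac{1+\kappa(c,1)}{\gamma}$ | exactly $\frac1\gamma+\kappa(c,\gamma)$ |
| generic submodularity ratio $\gamma$ | $\big[\frac23+\frac1{3\gamma},\ \frac{2.59}{\gamma}\big]$ | $\big[\frac1{2\gamma}+\frac12,\ \frac1{2\gamma}+578\big]$ |
| submodularity ratio $\gamma$ | no deterministic upper bound | $\big[\frac1\gamma,\ \frac8\gamma\big]$ |
| $\alpha$-augmentable | no deterministic upper bound | $\big[\sqrt{n/2},\ \sqrt{n/2}+2\alpha+5\big]$ |

**Table 1.** The ratio of the double-greedy algorithm and the deterministic competitive ratios of three classes.

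We begin with the double-greedy algorithm. Disser et al. ask whether their bound is tight and whether it improves when $g$ and $h$ have different parameters [6, Section 5].

**Theorem 1.** *Let $\gamma_g,\gamma_h\in(0,1]$ and $c_g,c_h\in[0,1]$. On monotone functions $g,h$ with generic submodularity ratios at least $\gamma_g,\gamma_h$ and curvatures at most $c_g,c_h$, the double-greedy algorithm has competitive ratio exactly*
$$\max\Big\{\frac1{\gamma_g}+\kappa(c_h,\gamma_h),\ \frac1{\gamma_h}+\kappa(c_g,\gamma_g)\Big\},$$
*regardless of how ties are broken.*

For common parameters with $c>0$, strict concavity of $\gamma\mapsto1-e^{-c\gamma}$ shows that the bound of [6] is tight if and only if $\gamma=1$. Moreover, the exact ratio never exceeds the randomized guarantee $2\kappa(c,\gamma)$ of [6].

For small $\gamma$, the double-greedy algorithm has ratio about $2/\gamma$. This can be improved by a factor approaching four, and no further.

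**Theorem 2.** *For $\gamma\in(0,1]$, the deterministic competitive ratio of monotone functions with generic submodularity ratio at least $\gamma$ lies between $\frac1{2\gamma}+\frac12$ and $\frac1{2\gamma}+578$. The lower bound holds already for curvature $0$.*

We have not optimized the additive constant, and the upper bound beats Theorem 1 only for $\gamma$ below roughly $1/400$. If $g(\emptyset)=h(\emptyset)=0$ and $g(E)=h(E)$, we obtain the exact ratio $\max\{2,\frac1{2\gamma}+\frac12\}$ for every $\gamma$ (Proposition 16).

Our main lower bound answers the third question in the negative. The greedy algorithm is $\frac{\alpha}{1-e^{-\alpha}}$-competitive for incremental maximization of $\alpha$-augmentable functions [1]. Hence the randomized incremental–decremental ratio of this class does not depend on $n$. The deterministic ratio does.

**Theorem 3.** *For $\alpha\ge1$, the deterministic competitive ratio of monotone $\alpha$-augmentable functions on $n$ elements lies between $\sqrt{n/2}$ and $\sqrt{n/2}+2\alpha+5$. The lower bound holds for an instance in which $g=h$ is $1$-augmentable and has a $1$-competitive incremental order.*

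The classical analysis of the greedy algorithm [10] uses only $1$-augmentability, which bounds the gain of a set in terms of its *best* element. Theorem 3 shows that this property cannot support a constant deterministic guarantee. The submodularity ratio of Das and Kempe [5] instead bounds the gain of a set in terms of its *average* element. This turns out to be enough, although not for the double-greedy algorithm.

**Theorem 4.** *For $\gamma\in(0,1]$, the deterministic competitive ratio of monotone functions with submodularity ratio at least $\gamma$ lies between $1/\gamma$ and $8/\gamma$. For every $\gamma<1$, the double-greedy algorithm has unbounded competitive ratio on this class, even if $h$ is modular.*

The upper bounds in Theorems 2–4 use optimal solutions of given cardinalities, and we do not claim that they can be attained in polynomial time. All lower bounds are unconditional.

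### 1.2 Related Work

The closest work is [6], which introduced the model and also gives bounds for submodular and gross substitute functions. It shows that the analysis of the double-greedy algorithm is tight for $c=\gamma=1$.

The greedy guarantee of Nemhauser et al. [10] was refined by Conforti and Cornuéjols [4] using curvature, and extended by Das and Kempe [5] using the submodularity ratio. Bian et al. [2] combined both parameters and obtained the tight ratio $\kappa(c,\gamma)$. The generic submodularity ratio is studied by Gong et al. [9]. Our proof of Theorem 1 reduces to the linear program of [2]. Its lower bound combines a variant of the example in [2] with an idea from [6], namely to let $g$ imitate the greedy increments of $h$.

Bernstein et al. [1] introduced augmentability, and Disser and Weckbecker [7] showed that the greedy bound of [1] is tight for all $\alpha\ge1$. Concatenating optimal solutions of growing sizes also goes back to [1]. Bienkowski et al. [3] choose these sizes adaptively and order each solution greedily, which gives a ratio of $1.373$ for incremental submodular maximization. Our Lemma 11 follows this scheme with a different rule for the sizes.

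Feldman and Ward [8] showed that the greedy algorithm has no constant ratio over a partition matroid once the submodularity ratio is below one; see also Zhang et al. [11]. The last statement of Theorem 4 is an analogue of their result for the double-greedy algorithm.

## 2 The Double-Greedy Algorithm

We write $h(T\mid S):=h(S\cup T)-h(S)$, omit braces around single elements, and use $S+e$ and $S-e$ for adding and removing an element. For integers $k\ge0$, let $h_k:=\max_{|S|\le k}h(S)$, and define $g_k$ likewise. Then
$$\mathrm{OPT}_k\le h_k+g_{n-k}.$$
Exchanging $g$ and $h$ and reversing the order preserves the competitive ratio. We refer to this as *symmetry*.

**Definition 5** ([9, 2])**.** A monotone function $h$ has *generic submodularity ratio at least $\gamma$* if $h(e\mid S)\ge\gamma\,h(e\mid T)$ for all $S\subseteq T$ and $e\notin T$. It has *curvature at most $c$* if $h(e\mid T)\ge(1-c)\,h(e\mid S)$ for all such $S,T,e$.

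Subtracting $g(\emptyset)$ and $h(\emptyset)$ preserves these properties and can only increase the ratio of an order. Outside Section 4, we therefore assume that the instance satisfies $g(\emptyset)=h(\emptyset)=0$.

The double-greedy algorithm fills the order from both ends. Let $H$ and $G$ be the sets placed so far at the front and at the back. In each step, it finds the largest of the values $h(e\mid H)$ and $g(e\mid G)$ over all unplaced elements $e$. The corresponding element takes the first free position if the value belongs to $h$, and the last free position otherwise.

The following lemma is the linear programming bound behind [2, Theorem 1]. We include a short proof.

**Lemma 6.** *Let $c\in[0,1]$, $\gamma\in(0,1]$, $V\in\mathbb R$, $p_1,\dots,p_\ell\ge0$, and $\chi_1,\dots,\chi_\ell\in\{0,1\}$, where $\ell\ge1$. Set*
$$D_i:=V-\sum_{j<i}\big(c+(1-c)\chi_j\big)p_j,\qquad m_i:=\ell-\sum_{j<i}\chi_j.$$
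*If $p_i\ge\gamma D_i/m_i$ for all $i$, then $V\le\kappa(c,\gamma)\sum_ip_i$.*

*Proof.* Let $F(z):=(1-e^{-c\gamma z})/c$, with $F(z):=\gamma z$ if $c=0$. On $[0,1]$, this function is concave and satisfies $0\le F(z)\le\gamma z$ and $F'=\gamma(1-cF)\le\gamma$. We show by downward induction on $i$ that
$$\sum_{j\ge i}p_j\ge F(r/m)\,D,\qquad\text{where } r:=\ell-i+1,\quad m:=m_i\ge r,\quad D:=D_i.$$
We may assume $D\ge0$. For $i=\ell$, the claim follows from $F(1/m)\le\gamma/m$. Now let $i<\ell$.

If $\chi_i=0$, put $z:=(r-1)/m$. By induction and concavity, the sum is at least
$$p_i+F(z)(D-cp_i)\ge\Big(F(z)+\frac{F'(z)}m\Big)D\ge F(r/m)\,D.$$
If $\chi_i=1$, put $z:=(r-1)/(m-1)$, so that $r/m=z+(1-z)/m$. The sum is then at least
$$p_i+F(z)(D-p_i)\ge\Big(F(z)+\frac{\gamma(1-z)}m\Big)D\ge F(r/m)\,D.$$
The case $i=1$ proves the lemma, because $F(1)=1/\kappa(c,\gamma)$. ∎

The front of the order is not a greedy order for $h$, since elements that are valuable for $h$ may have gone to the back. We charge these elements to $g$ before applying the lemma.

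*Proof of the upper bound in Theorem 1.* By symmetry, it suffices to consider a nonempty prefix $S_\ell$ whose elements were all placed at the front. Let $G\subseteq S_\ell^c$ be the back set at the time $e_\ell$ was placed. For $e\in G$, let $q(e)$ be its marginal value for $g$ when it was placed, so that $\sum_{e\in G}q(e)=g(G)$.

Fix $O\subseteq E$ with $|O|=\ell$. Let $p_i:=h(e_i\mid S_{i-1})$, and let $\chi_i$ indicate whether $e_i\in O$.

Consider $i\le\ell$ and $e\in O\setminus S_{i-1}$. If $e$ was still available when $e_i$ was chosen, then $h(e\mid S_{i-1})\le p_i$. Otherwise, $e\in G$ and $h(e\mid S_j)\le q(e)$ for some $j\le i-1$. Adding the elements of $O\setminus S_{i-1}$ one at a time therefore gives
$$h(O\cup S_{i-1})\le\sum_{j<i}p_j+\frac{|O\setminus S_{i-1}|\,p_i+g(G)}{\gamma_h}.$$
The curvature bound gives
$$h(O\cup S_{i-1})\ge h(O)+(1-c_h)\sum_{j<i}(1-\chi_j)p_j.$$
Thus Lemma 6 applies with $V=h(O)-g(G)/\gamma_h$, and we obtain
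$$h(O)\le\kappa(c_h,\gamma_h)\,h(S_\ell)+\frac{g(S_\ell^c)}{\gamma_h}.\tag{1}$$

When $e_i$ was chosen, the back set was contained in $S_\ell^c$, and the marginal value of $e_i$ for $g$ was at most $p_i$. Hence
$$g(O^c)\le g(E)=g(S_\ell^c)+\sum_{i\le\ell}g(e_i\mid S_\ell^c\cup S_{i-1})\le g(S_\ell^c)+\frac{h(S_\ell)}{\gamma_g}.\tag{2}$$
Since $1+1/\gamma_h\le1/\gamma_g+\kappa(c_h,\gamma_h)$, adding (1) and (2) yields $f(O)\le\big(1/\gamma_g+\kappa(c_h,\gamma_h)\big)f(S_\ell)$. ∎

Together with symmetry, the next proposition completes the proof of Theorem 1.

**Proposition 7.** *On the class in Theorem 1, the double-greedy algorithm has competitive ratio at least $1/\gamma_g+\kappa(c_h,\gamma_h)$ under every tie-breaking rule.*

*Proof.* Write $c:=c_h$ and $\gamma:=\gamma_h$. For $k\ge2$, let $E$ be the disjoint union of a $k$-element set $A$ and $B=\{b_1,\dots,b_k\}$. Set
$$\theta:=1-\frac1k,\qquad p_i:=\frac\gamma k\Big(1-\frac{c\gamma}k\Big)^{i-1},\qquad P(S):=\sum_{b_i\in S}p_i.$$
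Let $Q(S):=(|S\cap A|-1+\gamma)/k$ if $S$ meets $A$, and $Q(S):=0$ otherwise. Both $P$ and $Q$ take values in $[0,1]$. With $\max\emptyset:=0$, define
$$h(S):=P(S)+\theta\big(1-cP(S)\big)Q(S),\qquad g(S):=\frac\theta{\gamma_g}\Big(P(S)-(1-\gamma_g)\max_{b_i\in S}p_i\Big).$$

For $b_i\notin S$ and $a\in A\setminus S$, we have
$$h(b_i\mid S)=p_i\big(1-\theta cQ(S)\big),\qquad h(a\mid S)=\theta\big(1-cP(S)\big)Q(a\mid S).$$
The factors $1-\theta cQ(S)$ and $1-cP(S)$ are non-increasing in $S$ and lie in $[1-c,1]$. The factor $Q(a\mid S)\in\{\gamma/k,1/k\}$ is non-decreasing. Thus $h$ is monotone and has the required parameters.

The marginal value $g(b_i\mid S)$ is non-decreasing in $S$, starts at $\theta p_i$, and is at most $\theta p_i/\gamma_g$. Thus $g$ is monotone with curvature $0$ and generic submodularity ratio at least $\gamma_g$.

Suppose that $H=\{b_1,\dots,b_{i-1}\}$ and $G=\emptyset$. Then $1-cP(H)=(1-c\gamma/k)^{i-1}$, so $h(a\mid H)=\theta p_i$ for $a\in A$. All available marginal values for $g$ are at most $\theta p_i$, while $h(b_j\mid H)=p_j$ for $j\ge i$. The algorithm therefore places $b_i$ at the front. Ties occur only if $c=0$, and then the elements of $B$ are interchangeable.

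It follows that $S_k=B$. As $k\to\infty$,
$$f(B)=P(B)\to\frac1{\kappa(c,\gamma)},\qquad f(A)=h(A)+g(B)\to1+\frac1{\gamma_g\,\kappa(c,\gamma)},$$
which gives the claimed ratio. ∎

## 3 Bounded Generic Submodularity Ratio

The order for Theorem 2 has two parts. The first part builds up enough value in $h$ without letting $f$ drop too far. The second part ignores $g$.

### 3.1 Balanced Orders

For the first part, we select elements by the quotient of their gain for $h$ and their loss for $g$. Without submodularity, these quotients need not decrease over time. We make them decrease by using the smallest gain and the largest loss that each element has shown so far.

**Lemma 8.** *Let $g,h$ be monotone functions on a set $A$ with generic submodularity ratios at least $\gamma_g,\gamma_h$. Then $A$ has an order in which every prefix $S$, with $T:=A\setminus S$, satisfies*
$$h(S\mid\emptyset)\,g(T\mid\emptyset)\ge\gamma_g\gamma_h\,h(T\mid S)\,g(S\mid T).$$

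*Proof.* Suppose that $S_0,\dots,S_i$ have been chosen, and let $T_j:=A\setminus S_j$. For $e\in T_i$, set
$$w_i(e):=\min_{j\le i}h(e\mid S_j),\qquad u_i(e):=\max_{j\le i}g(e\mid T_j-e).$$
Choose $e_{i+1}\in T_i$ maximizing $w_i(e)/u_i(e)$, and call the maximum $\lambda_i$. Here $0/0:=0$, and $w/0:=\infty$ for $w>0$. Since $w_i(e)$ is non-increasing and $u_i(e)$ is non-decreasing in $i$, we have $\lambda_0\ge\lambda_1\ge\cdots$.

Let $S=S_k$ and $T=T_k$. We may assume that both are nonempty. Telescoping along the order gives
$$h(S\mid\emptyset)\ge\sum_{i<k}w_i(e_{i+1}),\qquad g(S\mid T)\le\sum_{i<k}u_i(e_{i+1}).$$
Adding the elements of $T$ one at a time and using Definition 5 gives
$$\gamma_h\,h(T\mid S)\le\sum_{e\in T}w_k(e),\qquad g(T\mid\emptyset)\ge\gamma_g\sum_{e\in T}u_k(e).$$
If $\lambda_k=0$, then $h(T\mid S)=0$. If $\lambda_k=\infty$, then $g(S\mid T)=0$. In both cases the claim holds. Otherwise, the four inequalities imply
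$$h(S\mid\emptyset)\ge\lambda_k\,g(S\mid T),\qquad\lambda_k\,g(T\mid\emptyset)\ge\gamma_g\gamma_h\,h(T\mid S).$$
Multiplying these proves the lemma. ∎

**Corollary 9.** *Let $g,h$ be monotone functions on $E$ with generic submodularity ratios at least $\gamma_g,\gamma_h$. Put $\gamma:=\sqrt{\gamma_g\gamma_h}$ and $d:=\frac{2\gamma}{1+\gamma}$. Every $A\subseteq E$ has an order whose prefixes $S$ satisfy*
$$f(S)\ge b+d\min\{h(A),\,g(E)-b\},\qquad\text{where } b:=g(A^c).$$

*Proof.* We may assume that the minimum is positive. Apply Lemma 8 on $A$ to $h$ and $Y\mapsto g(Y\cup A^c)$. For a prefix $S$, let
$$x:=\frac{h(S)}{h(A)},\qquad y:=\frac{g(S^c)-b}{g(E)-b}.$$
Then $x,y\in[0,1]$ and $xy\ge\gamma^2(1-x)(1-y)$. Writing $x=\sigma+\delta$ and $y=\sigma-\delta$, we obtain $\sigma^2\ge\gamma^2(1-\sigma)^2+(1-\gamma^2)\delta^2$. Hence $x+y=2\sigma\ge d$. The claim follows from $f(S)=b+x\,h(A)+y\,(g(E)-b)$. ∎

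### 3.2 Completing the Order

In the second part, the greedy algorithm could lose a factor of about $1/\gamma$, which is too much. We use optimal sets instead. In the next two lemmas, $h$ has generic submodularity ratio at least $\gamma$.

For an integer $t$ with $0\le4t\le n$, choose $s\in\{\max\{1,4t\},\dots,n\}$ maximizing $h_s/s^2$. Then
$$h_k\le(k/s)^2h_s\qquad\text{for all }k\ge\max\{1,4t\}.\tag{3}$$
The *block for time $t$* is a set $O$ with $|O|=s$ and $h(O)=h_s$, ordered greedily with respect to $h$. We denote its first $j$ elements by $O_j$.

**Lemma 10.** *The block for time $t$ satisfies $h(O_1)\ge\gamma h_s/s$. Moreover, if $1\le j\le s$ and $k:=t+j\ge4t$, then*
$$h_k\le\Big(\frac kj\Big)^2\Big(1+\frac1{4\gamma}\Big)h(O_j).$$

*Proof.* Each greedy increment is at most $1/\gamma$ times every earlier one. Each of the last $s-j$ increments is therefore at most $h(O_j)/(\gamma j)$, and so
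$$h_s\le\Big(1+\frac{s-j}{\gamma j}\Big)h(O_j).$$
The case $j=1$ gives the first claim. With $x:=j/s$, inequality (3) gives
$$h_k\le\Big(\frac kj\Big)^2\Big(x^2+\frac{x(1-x)}\gamma\Big)h(O_j),$$
and the second claim follows from $x\le1$ and $x(1-x)\le1/4$. ∎

**Lemma 11.** *Every sequence of $t\ge0$ distinct elements extends to an order of $E$ with $h_k\le\big(25+\frac4{9\gamma}\big)h(S_k)$ for all $4t\le k\le n$.*

*Proof.* Set $t_0:=t$. As long as $4t_i\le n$, append the block for time $t_i$, let $s_i$ be its size, and set $t_{i+1}:=t_i+s_i$. Finally, append all of $E$. Keeping only the first occurrence of each element gives an order in which $S_k$ contains the first $k$ entries of the list.

Let $1\le k\le n$ with $4t_i\le k<4t_{i+1}$. If $k\le t_{i+1}$, then Lemma 10 applies with $j=k-t_i\ge3k/4$ and gives the factor $\frac{16}9+\frac4{9\gamma}$. Otherwise, $S_k$ contains the whole block and $k<4t_i+4s_i\le5s_i$. By (3), we then have $h_k\le25h_{s_i}\le25h(S_k)$. ∎

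We can now combine the two parts.

*Proof of the upper bound in Theorem 2.* If $\gamma>1/18$, Theorem 1 gives a ratio of at most $1+2/\gamma<37$. So let $\gamma\le1/18$. By symmetry, assume $g(E)\le h(E)$. If $g(E)=0$, apply Lemma 11 with $t=0$. Otherwise, scale both functions so that $g(E)=1$, and set
$$K:=\min\{k:h_k\ge1\},\qquad d:=\frac{2\gamma}{1+\gamma},\qquad\rho:=\frac1d+577<\frac1{2\gamma}+578.$$
It suffices to find an initial sequence of length $t\ge1$ such that

1. $h(S_t)\ge18\gamma$,
2. $\mathrm{OPT}_k\le\rho f(S_k)$ for $1\le k<t$, and
3. $1+h_{4t-1}\le\rho\,h(S_t)$.

Indeed, extend such a sequence by Lemma 11. Since $\mathrm{OPT}_k\le1+h_k$, condition 3 covers $t\le k<4t$. For $k\ge4t$, condition 1 gives
$$\mathrm{OPT}_k\le\Big(\frac1{18\gamma}+25+\frac4{9\gamma}\Big)h(S_k)=\Big(\frac1{2\gamma}+25\Big)h(S_k).$$

*Case 1: $h_{4K}\le576$.* Let $\beta$ be the maximum of $\min\{h(X),g(X^c)\}$ over all $X$ with $|X|<K$.

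If $\beta\ge577d$, start with a maximizer $X$ in any order. Then $h(S_t)\ge\beta\ge18\gamma$, and $f(S_k)\ge g(X^c)\ge\beta$ for $k\le t$. Conditions 2 and 3 follow from $1+h_{4t}\le577\le\beta/d$.

If $\beta<577d$, start with a set $A$ of size $t=K$ with $h(A)\ge1$, ordered as in Corollary 9. Conditions 1 and 3 are immediate. For $k<K$, the corollary gives $f(S_k)\ge b+d(1-b)\ge d$. On sets of size $k<K$, both summands of $f$ are at most $1$, and the smaller one is at most $\beta$. Thus $\mathrm{OPT}_k\le1+\beta\le\rho d$.

*Case 2: $h_{4K}>576$ and $K\ge4$.* Let $t:=\lfloor K/4\rfloor\ge K/7$. There is a set $O$ with $t\le|O|\le28t$ and $h(O)>576$. Order $O$ arbitrarily, and let $\omega(e)$ be the marginal value of $e$ for $h$ with respect to its predecessors. By Definition 5,
$$h(X)\ge\gamma\,\omega(X)\qquad\text{for all }X\subseteq O,\quad\text{where }\omega(X):=\sum_{e\in X}\omega(e).$$
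Let $B$ consist of the $t$ elements of largest weight, so that $\omega(B)\ge576/28>18$. Start with $B$, ordered by applying Lemma 8 to the modular function $\omega$ and to $Y\mapsto g(Y\cup B^c)$. Condition 1 holds, and condition 3 follows from $h_{4t-1}<1$.

For a prefix $S$ of $B$, put $x:=\omega(S)/\omega(B)$ and $y:=g(S^c)$. Then
$$xy\ge\gamma(1-x)(1-y),\qquad f(S)\ge18\gamma x+y.$$
If $f(S)<4\gamma$, then $x,y<2/9$, which leads to the contradiction
$$f(S)\ge2\sqrt{18\gamma xy}\ge2\sqrt{18}\cdot\tfrac79\,\gamma>4\gamma.$$
Hence $f(S)\ge4\gamma$. Since $\mathrm{OPT}_k\le2$ for $k<t$, condition 2 holds.

*Case 3: $h_{4K}>576$ and $K\le3$.* Start with the block for time $0$, and let $t:=s$ be its size. By (3), we have $h_s/s^2\ge h_{4K}/144>4$. This gives condition 1. It also gives condition 3, because $1+h_{4s}\le17h_s$. For $1\le k\le s$, Lemma 10 yields $h(S_k)\ge4\gamma$ and
$$\mathrm{OPT}_k\le1+h_k\le\Big(\frac1{4\gamma}+1+\frac1{4\gamma}\Big)h(S_k),$$
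which is condition 2. ∎

The lower bound in Theorem 2 is the case $\gamma_g=\gamma_h$ of the following proposition.

**Proposition 12.** *For monotone functions $g,h$ with generic submodularity ratios at least $\gamma_g,\gamma_h$, the deterministic competitive ratio is at least $\frac12+\frac1{2\sqrt{\gamma_g\gamma_h}}$. This holds even for curvature $0$ with $g(\emptyset)=h(\emptyset)=0$ and $g(E)=h(E)$.*

*Proof.* For positive integers $p,q$, let $|E|=2(p+q)$ and fix $C\subseteq E$ with $|C|=p+q$. With $j:=|S\cap C|$, define
$$h(S):=\frac{\gamma_h\min\{j,p\}+\max\{j-p,0\}}{\gamma_hp+q},\qquad g(S):=\frac{\gamma_g\min\{j,q\}+\max\{j-q,0\}}{\gamma_gq+p}.$$
These functions have the stated properties. For every $k$, some set of size $k$ contains $C$ or avoids $C$, so $\mathrm{OPT}_k\ge1$. Every order has a prefix with exactly $p$ elements of $C$, and the value of this prefix is
$$\frac{\gamma_hp}{\gamma_hp+q}+\frac{\gamma_gq}{\gamma_gq+p}.$$
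As $p/q\to\sqrt{\gamma_g/\gamma_h}$, this tends to $2\gamma/(1+\gamma)$ with $\gamma=\sqrt{\gamma_g\gamma_h}$. ∎

## 4 Augmentable Functions

**Definition 13** (Bernstein et al. [1])**.** For $\alpha\ge1$, a function $h$ is *$\alpha$-augmentable* if, for all $X,Y\subseteq E$ with $Y\not\subseteq X$, some $y\in Y\setminus X$ satisfies
$$h(y\mid X)\ge\frac{h(X\cup Y)-\alpha h(X)}{|Y|}.$$

In this section we do not assume $g(\emptyset)=h(\emptyset)=0$. We need a standard greedy estimate in a form that allows an arbitrary starting set.

**Lemma 14.** *Let $h$ be monotone and $\alpha$-augmentable, and let $C_i$ arise from a set $C_0$ by $i$ greedy steps. Then*
$$h_k\le\Big(\alpha+\frac ki\Big)h(C_i)\qquad\text{for }i\ge1\text{ and }k\ge0.\tag{4}$$
*With $p:=|C_0|$, we also have*
$$h_{p+i}\le(\alpha+2)\max\{h_p,\,h(C_i)\}\qquad\text{for }i\ge0.\tag{5}$$

*Proof.* For (4), we may assume $h_k>\alpha h(C_i)$. Apply Definition 13 with a set $Y$ attaining $h_k$. Each of the first $i$ steps gains at least $(h_k-\alpha h(C_i))/k$. These gains sum to at most $h(C_i)$, which proves (4).

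Inequality (5) is trivial for $i=0$ and follows from (4) for $i\ge\max\{p,1\}$. For $i<p$, apply (4) to $p$ greedy steps from the empty set. This gives $h_{p+i}\le(\alpha+2)h_p$. ∎

The value of our order will drop temporarily at one point. We arrange for this to happen at a stage where the optimum is small as well.

*Proof of the upper bound in Theorem 3.* Set
$$M:=\lceil3\sqrt n\,\rceil,\qquad s:=\frac{n+M}2,\qquad r:=\sqrt s+\alpha.$$
Since $n+M\le(\sqrt n+3/2)^2$, we have $r+\alpha+3\le\sqrt{n/2}+2\alpha+5$. We construct an $(r+\alpha+3)$-competitive order. Let
$$v:=\max\big\{\min\{h_i,g_j\}:i,j\ge0,\ i+j\le n+M\big\}.$$
Then $v\le\min\{g(E),h(E)\}$. In a maximizing pair, one index is at most $s$, so by symmetry we may assume $h_{\lfloor s\rfloor}\ge v$. Call $k\in\{0,\dots,n\}$ *low* if $h_k\le v$ and $g_{n-k}\le v$.

Suppose first that some set $X$ of low cardinality satisfies $\min\{h(X),g(X^c)\}\ge(\alpha+3)v/r$. Make $X$ a prefix. Fill the later positions greedily for $h$, starting from $X$. Fill the earlier positions backwards and greedily for $g$, starting from $X^c$. For $k\ge|X|$, inequality (5) gives
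$$\mathrm{OPT}_k\le(\alpha+2)\max\{v,h(S_k)\}+v\le\max\{r,\alpha+3\}\,h(S_k).$$
The case $k\le|X|$ is symmetric, so this order suffices. If there is no such set $X$, then
$$\mathrm{OPT}_k\le\Big(1+\frac{\alpha+3}r\Big)v\qquad\text{for every low }k,\tag{6}$$
which we assume from now on.

Let $j$ be the least index with $g_j>v$, or $j:=n$ if there is none. Choose $B$ with $|B|=j$ and $g(B)=g_j\ge v$, and put $p:=n-j$. By the choice of $j$, we have $g_{n-k}\le v$ for all $k>p$. If $p>0$, then $g_j>v$, and the definition of $v$ implies $h_k\le v$ for all $k\le p+M$.

We fill the first $p$ positions with $B^c$, backwards and greedily for $g$, starting from $B$. For $1\le k\le p$, applying (5) to $g$ gives
$$\mathrm{OPT}_k\le v+(\alpha+2)g(S_k^c)\le(\alpha+3)f(S_k).$$

It remains to order $B$, which we may assume to be nonempty. Let $C_0:=B^c,C_1,\dots,C_j=E$ be the greedy chain for $h$. Let $m\ge1$ be the least index with $r\,h(C_m)\ge v$. It exists because $h(E)\ge v$. By (4) and $h_{\lfloor s\rfloor}\ge v$, we have $m\le\lceil\sqrt s\,\rceil\le r$.

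Let $R:=C_m\setminus C_0$. Augmentability of $g$ provides an element $x\in R$ with
$$v\le g(B)\le m\,g(x\mid B\setminus R)+\alpha\,g(B\setminus R)\le r\,g\big((B\setminus R)+x\big).$$
We order $B$ along the greedy chain, except that $x$ is postponed until the rest of $R$ has been placed. For $1\le i<m$, the complement of $S_{p+i}$ contains $(B\setminus R)+x$, so $f(S_{p+i})\ge v/r>h(C_i)$. For $i\ge m$, we have $S_{p+i}=C_i$. Hence
$$f(S_{p+i})\ge\max\{v/r,\ h(C_i)\}\qquad\text{for all }i\ge1.$$

Let $k=p+i$ with $i\ge1$. There are three cases.

- If $p=0$, then (4) gives $\mathrm{OPT}_k\le(\alpha+1)h(C_i)+v\le(r+\alpha+1)f(S_k)$.
- If $p>0$ and $i\le M$, then $k$ is low, and (6) gives $\mathrm{OPT}_k\le(r+\alpha+3)f(S_k)$.
- If $i>M$, then (4) gives $\mathrm{OPT}_k\le h_k+v\le2h_n\le\big(2\alpha+\frac23\sqrt n\big)h(C_i)\le(r+\alpha)f(S_k)$. ∎

We now give the matching lower bound. One element is indispensable for both standards. The other elements cannot be divided so that the old standard is valuable just before this element is converted and the new standard is valuable just after.

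**Proposition 15.** *Let $E=\{1,\dots,n\}$, $N:=\lceil n/2\rceil$, $C:=\{1,\dots,N\}$, and*
$$g(S):=h(S):=\prod_{i\in C\setminus S}\Big(1-\frac1i\Big).$$
*This function is monotone and $1$-augmentable, and $(1,\dots,n)$ is a $1$-competitive incremental order for it. Every incremental–decremental solution has competitive ratio at least $\sqrt N$.*

*Proof.* The factors lie in $[0,1]$ and increase with $i$. Thus $h$ is monotone, and $\{1,\dots,k\}$ maximizes $h$ among the sets of size $k$.

To verify augmentability, let $Y\not\subseteq X$ and $Z:=(Y\setminus X)\cap C$. If $Z=\emptyset$, then $h(Y\mid X)=0$ and there is nothing to prove. Otherwise, let $i:=\min Z$, $b:=|Z|$, and $z:=h(X+i)$. Then $h(X)=z(1-1/i)$, so $h(i\mid X)=z/i$. Since $l/(l-1)$ decreases in $l$,
$$h(X\cup Y)=z\prod_{l\in Z-i}\frac l{l-1}\le z\prod_{l=i+1}^{i+b-1}\frac l{l-1}=z\,\frac{i+b-1}i.$$
Therefore $h(Y\mid X)\le zb/i\le|Y|\,h(i\mid X)$, as required.

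For $k\ge N$, some set of size $k$ contains $C$. For $k\le N-1\le n-N$, some set of size $k$ avoids $C$. Hence $\mathrm{OPT}_k\ge1$ for all $k$.

Fix any order, and let element $1$ be in position $k$. Both functions vanish on sets that do not contain $1$. Consequently,
$$f(S_{k-1})=g(S_{k-1}^c)=\prod_{i\in C\cap S_{k-1}}\Big(1-\frac1i\Big),\qquad f(S_k)=h(S_k)=\prod_{i\in C\setminus S_k}\Big(1-\frac1i\Big).$$
The two index sets partition $\{2,\dots,N\}$, so
$$f(S_{k-1})\,f(S_k)=\prod_{i=2}^N\Big(1-\frac1i\Big)=\frac1N.$$
One of the two prefixes therefore has value at most $1/\sqrt N$. ∎

A $1$-augmentable function is $\alpha$-augmentable for every $\alpha\ge1$, so this completes the proof of Theorem 3. On the same instance, a fair choice between $(1,\dots,n)$ and its reverse has expected value at least $(h_k+g_{n-k})/2\ge\mathrm{OPT}_k/2$ at every stage.

## 5 Discussion

Disser et al. show that the ratio is exactly $2$ for submodular functions with $g(E)=h(E)$ [6, Section 5]. Balanced orders show that this value persists down to $\gamma=1/3$. They also show that, for equal totals, only the product of the two generic submodularity ratios matters.

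**Proposition 16.** *Consider monotone functions with $g(\emptyset)=h(\emptyset)=0$, $g(E)=h(E)$, and generic submodularity ratios at least $\gamma_g,\gamma_h$. Their deterministic competitive ratio is exactly*
$$\max\Big\{2,\ \frac12+\frac1{2\sqrt{\gamma_g\gamma_h}}\Big\}.$$

*Proof.* The lower bound of $2$ is [6, Theorem 4], whose instances for curvature $1$ are submodular with $g=h$ and $h(\emptyset)=0$. The other lower bound is Proposition 12.

For the upper bound, we may scale so that $g(E)=h(E)=1$. Let $A$ maximize $f$ over all subsets, and let $b:=g(A^c)$. Since $f(A)\ge f(\emptyset)=1$, we have $h(A)\ge1-b$. Start with $A$, ordered as in Corollary 9. Each of these prefixes has value at least $b+d(1-b)$, while
$$\mathrm{OPT}_k\le f(A)\le2b+(1-b)\le\max\{2,1/d\}\,\big(b+d(1-b)\big).$$
By symmetry, $A^c$ can be ordered from the back with the same guarantee. ∎

Several questions remain open. We do not know whether the lower bound $\frac1{2\gamma}+\frac12$ is exact for all sufficiently small $\gamma$ when $g(E)\ne h(E)$. For the submodularity ratio of Das and Kempe, a factor of $8$ separates our bounds. Finally, it would be interesting to determine the best ratios that deterministic algorithms can attain on these classes with polynomially many value queries.

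## A Appendix

A monotone function $h$ has *submodularity ratio at least $\gamma$* if
$$\sum_{e\in T}h(e\mid S)\ge\gamma\,h(T\mid S)\qquad\text{for all }S,T\subseteq E$$
(Das and Kempe [5]). This condition is weaker than having generic submodularity ratio at least $\gamma$. The two propositions below prove Theorem 4.

### A.1 Bounded Submodularity Ratio

**Proposition 17.** *The deterministic competitive ratio of monotone functions with submodularity ratio at least $\gamma\in(0,1]$ lies between $1/\gamma$ and $8/\gamma$.*

*Proof.* For the lower bound, let $E=\{1,2,3,4\}$. Let $g(S)=h(S)$ equal $0$, $\gamma/2$, or $1$ according to whether $|S\cap\{1,2\}|$ is $0$, $1$, or $2$. This function has submodularity ratio $\gamma$. We have $\mathrm{OPT}_k\ge1$ for all $k$, and every order has a prefix of value $\gamma$.

For the upper bound, the proof of Lemma 14 now gives $h_k\le\big(1+\frac k{\gamma i}\big)h(C_i)$. Hence (5) holds with $1+2/\gamma$ in place of $\alpha+2$. By symmetry, assume $g(E)\le h(E)$. If $g(E)=0$, the greedy order suffices, so we scale to $g(E)=1$.

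Let $K:=\min\{k:h_k\ge1\}$, and choose $A$ with $|A|=K$ and $h(A)=h_K$. We start with $A$ and continue greedily for $h$. For $k\ge K$, this gives $\mathrm{OPT}_k\le1+h_k\le(2+2/\gamma)h(S_k)$. For $k<K$, we have $\mathrm{OPT}_k\le2$. It remains to order $A$ so that every prefix has value at least $\gamma/4$.

For $X\subseteq A$, define
$$\psi(X):=\min\{1,\,h(X)/\gamma\},\qquad\varphi(X):=\min\{1,\,g(X\cup A^c)/\gamma\}.$$
We claim that
$$\sum_{e\in A\setminus X}\psi(e\mid X)\ge1-\psi(X).\tag{7}$$
This is clear if $X=A$ or if $\psi(X+e)=1$ for some $e\in A\setminus X$. Otherwise, no term is truncated, and the sum is at least $h(A)-h(X)\ge1-\psi(X)$. The same argument proves (7) for $\varphi$.

Order $A$ uniformly at random. Reading the order backwards and applying (7) to $\varphi$ gives
$$\mathbb E\big[1-\varphi(A\setminus S_k)\big]\le\prod_{l=k+1}^K\Big(1-\frac1l\Big)=\frac kK.$$
Let $\tau$ be the least $k$ with $\varphi(A\setminus S_k)<1/4$, or $\tau:=K$ if there is none. For $k<K$, monotonicity and Markov's inequality give $\Pr[\tau\le k]\le4k/(3K)$. Therefore
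$$\mathbb E[\tau]=\sum_{k=0}^{K-1}\Pr[\tau>k]\ge\int_0^{3K/4}\Big(1-\frac{4z}{3K}\Big)dz=\frac{3K}8.$$

Suppose that $\psi(S_\tau)<1/4$ for every order. The event $\tau>k$ is determined by the first $k$ elements. On this event, $\psi(S_k)<1/4$, so by (7) the next element increases $\psi$ by at least $3/(4K)$ in conditional expectation. Summing over $k$ gives
$$\mathbb E[\psi(S_\tau)]\ge\frac3{4K}\,\mathbb E[\tau]\ge\frac9{32}>\frac14,$$
a contradiction. Thus some order has $\psi(S_\tau)\ge1/4$. In this order, $g(S_k^c)\ge\gamma/4$ for $k<\tau$, and $h(S_k)\ge\gamma/4$ for $k\ge\tau$. ∎

### A.2 Unboundedness of the Double-Greedy Algorithm

**Proposition 18.** *For every $\gamma\in(0,1)$, the double-greedy algorithm has unbounded competitive ratio when $h$ is monotone and modular and $g$ is monotone with submodularity ratio at least $\gamma$.*

*Proof.* Fix $0<\varepsilon<1-\gamma$, and choose $\delta\in(0,1)$ with $\gamma(2/\varepsilon)^\delta\le1-\varepsilon$. Let $E=Y+x$ with $|Y|=m$ and $x\notin Y$, and let $q(j):=(1+j)^\delta$. Define
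$$g(S):=\begin{cases}q(|S\cap Y|)&\text{if }x\in S,\\ \varepsilon\,q(|S\cap Y|)&\text{otherwise,}\end{cases}\qquad h(S):=\begin{cases}2&\text{if }x\in S,\\0&\text{otherwise.}\end{cases}$$

To bound the submodularity ratio of $g$, it suffices to consider disjoint sets $S$ and $T$. If $x\notin T$, the required inequality follows from concavity of $q$. If $x\in T$, put $j:=|S\cap Y|$, $i:=|T\cap Y|$, and $z:=1+i/(j+1)$. Since $q(j+1)-q(j)\ge\delta q(j)/(2j+2)$, we have
$$\sum_{e\in T}g(e\mid S)\ge q(j)\Big(1-\varepsilon+\frac{\varepsilon\delta(z-1)}2\Big),\qquad g(T\mid S)\le q(j)\,z^\delta.$$
Bounding $z^\delta$ by its tangent at $2/\varepsilon$ gives
$$\gamma z^\delta\le\gamma\Big(\frac2\varepsilon\Big)^\delta\Big(1+\frac{\varepsilon\delta(z-1)}2\Big)\le1-\varepsilon+\frac{\varepsilon\delta(z-1)}2.$$
Hence $g$ has submodularity ratio at least $\gamma$.

All marginal values of $g$ at the empty set are below $1$, so the algorithm places $x$ first. Thus $f(S_1)=2+\varepsilon(m+1)^\delta$. Converting an element of $Y$ instead shows that $\mathrm{OPT}_1\ge m^\delta$. Letting $m\to\infty$ gives a ratio of at least $1/\varepsilon$, and $\varepsilon$ can be chosen arbitrarily small. ∎
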